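\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newcommand{\scal}[2]{\left\langle{#1}\mid{#2}\right\rangle}
\newcommand{\HH}{\mathcal H}
\newcommand{\KK}{\mathcal K}
\newcommand{\GG}{\mathcal G}
\newcommand{\FF}{\mathcal F}
\newcommand{\Sol}{\mathcal P}
\newcommand{\RR}{\mathbb R}
\newcommand{\NN}{\mathbb N}
\newcommand{\E}{\mathsf E}
\newcommand{\PP}{\mathsf P}
\newcommand{\one}{\mathbf 1}
\newcommand{\weakly}{\rightharpoonup}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\zer}{zer}
\DeclareMathOperator{\gra}{gra}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\inte}{int}
\renewcommand{\labelenumi}{\rm(\roman{enumi})}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{algorithm}[theorem]{Algorithm}
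\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}
\title{\sffamily Adaptive inertia in stochastic forward-backward splitting\\
for monotone inclusions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the stochastic inertial forward-backward algorithm of Rosasco, Villa, and V\~u when its
parameters depend on the past. This dependence can turn unbiased errors with summable variances
into a non-summable drift, and we determine when the drift destroys convergence. Fix adapted
parameters in a stable range, and let $\vartheta_n$ measure what iteration $n$ reveals about the
future inertia. The iterates converge weakly almost surely for all unbiased errors with conditional
variances at most $\sigma_n^2$ if and only if one of two conditions holds: either
$\sum_n\sigma_n\vartheta_n<+\infty$ almost surely, or the operator has a unique zero and the origin
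is interior to its range. As applications, we obtain sharp conditions for vanishing and for delayed
inertia, and we show that the usual on-line safeguard and adaptive restart can make a convergent
method diverge. The criterion carries over to primal-dual splitting.
\end{abstract}

\section{Introduction}
\label{s:intro}

Forward-backward splitting finds a zero of the sum of a maximally monotone operator and a cocoercive
one. With a preconditioner, it also contains many primal-dual methods \cite{CV14}. Its inertial
versions \cite{AA01,AC19,LP15,MO03} take each step from an extrapolated point
$x_n+\alpha_n(x_n-x_{n-1})$. In the deterministic theory it does not matter how $\alpha_n$ is
produced. For instance, if $\sup_n\alpha_n<1$, the iterates converge as soon as
\begin{equation}
\label{e:online}
\sum_{n\in\NN}\alpha_n\|x_n-x_{n-1}\|^2<+\infty,
\end{equation}
and this is commonly enforced by computing $\alpha_n$ from the last two iterates \cite{AA01,LP15}.
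Restart rules \cite{OC15} also choose the inertia from the trajectory.

Rosasco, Villa, and V\~u \cite{RVV} introduced a stochastic inertial forward-backward algorithm for
the following problem.

\begin{problem}
\label{prob}
On a real separable Hilbert space $\HH$, we are given a maximally monotone operator
$A\colon\HH\to2^{\HH}$, a bounded, self-adjoint, strongly positive linear operator $U$, a number
$\beta>0$, and an operator $B\colon\HH\to\HH$ satisfying
\begin{equation}
\label{e:coco}
(\forall (x,y)\in\HH^2)\quad \scal{x-y}{Bx-By}\geq\beta\scal{Bx-By}{U(Bx-By)}.
\end{equation}
We look for an element of $\Sol=\zer(A+B)$, which is assumed to be non-empty.
\end{problem}

In their algorithm, recalled in \eqref{e:alg} below, $B$ is evaluated with unbiased errors $e_n$
whose conditional variances are summable. Almost sure weak convergence is obtained in
\cite[Theorem~3.2]{RVV} when $\sum_n\alpha_n<+\infty$ and $\sup_n\|x_n-x_{n-1}\|<+\infty$, and
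\cite[Remark~3.5]{RVV} points out that the weaker condition \eqref{e:online} is enough without noise.
For the related forward-backward-forward method, later work allows a prescribed nondecreasing
inertia \cite{CSSV22}, or an adaptive one which makes $\alpha_n\|x_n-x_{n-1}\|$ summable \cite{NV22}.

In this paper we ask \emph{how much the inertia may depend on the past when there is noise}.
Each step remains conditionally unbiased, so one might expect no restriction. Consider, however, the
case $A=B=0$ and $U=\Id$, with step sizes $\gamma_n$ and relaxation parameters $\lambda_n$.
The error $e_n$ is repeated by all the later inertial steps, and in total it moves the iterates by
$-t_{n+1}\lambda_n\gamma_ne_n$, where
\begin{equation}
\label{e:t}
t_n=1+m_n+m_nm_{n+1}+m_nm_{n+1}m_{n+2}+\cdots,\qquad m_n=\lambda_n\alpha_n .
\end{equation}
The weight $t_{n+1}$ is decided after $e_n$ has been seen, so $t_{n+1}e_n$ need not be centered.
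Let $(\FF_n)_{n\in\NN}$ be the underlying filtration, and let $\vartheta_n$ be the conditional
standard deviation of $\E[t_{n+1}|\FF_{n+1}]$ given $\FF_n$. We say that Problem~\ref{prob} is
\emph{well-posed} if $\Sol$ is a singleton and $0\in\inte\ran(A+B)$.

Our main result, Theorem~\ref{t:main}, is the following. Fix a problem, adapted parameters in a
stable range, and adapted bounds $\sigma_n$ with $\sum_n\sigma_n^2<+\infty$. The iterates converge
weakly almost surely, for all unbiased errors with conditional variances at most $\sigma_n^2$, if and
only if
\[
\sum_{n\in\NN}\sigma_n\vartheta_n<+\infty\ \text{ almost surely},
\qquad\text{or}\qquad\text{the problem is well-posed}.
\]
Thus the condition on $\vartheta_n$ is necessary for each individual problem that is not well-posed.
When it fails, some admissible noise makes every solution a strong cluster point of the iterates.
We also obtain the following results.
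\begin{itemize}
\item The two assumptions of \cite{RVV} on the inertia can be replaced by $\sum_n\alpha_n^2<+\infty$,
and for adapted parameters no weaker condition on the size of $\alpha_n$ suffices. For deterministic
parameters with $\lambda_n\leq1/2$, both assumptions can be deleted.
\item Deciding the inertia $\lfloor c\log (n+1)\rfloor$ iterations in advance guarantees convergence
exactly when $c$ exceeds an explicit constant.
\item Condition \eqref{e:online} is not sufficient in the stochastic setting. The safeguard
$\alpha_n=\min\{\alpha,\theta_n/\|x_n-x_{n-1}\|^2\}$, with $(\theta_n)_{n\in\NN}$ summable, guarantees
convergence if and only if $\sum_n\sqrt{\theta_n}<+\infty$. This excludes the usual choice
$\theta_n\sim c/n^2$.
\end{itemize}

Section~\ref{s:prelim} contains the notation and two lemmas. The convergence criterion is proved in
Section~\ref{s:main}. Section~\ref{s:app} applies it to specific rules for the inertia and to
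primal-dual splitting.

\section{Notation, background, and preliminary results}
\label{s:prelim}

The scalar product of $\HH$ is $\scal{\cdot}{\cdot}$, and $\weakly$ stands for weak convergence.
For $M\colon\HH\to2^\HH$, we write $\gra M$, $\ran M$, and $\zer M$ for its graph, range, and set of
zeros, and $J_M=(\Id+M)^{-1}$ for its resolvent. A single-valued operator $B$ is demiregular at $x$ if
$x_n\weakly x$ and $Bx_n\to Bx$ imply $x_n\to x$.

We use the following facts on a maximally monotone operator $M$; see \cite{BC11}. Its graph is
sequentially closed in $\HH^{\rm weak}\times\HH^{\rm strong}$. For $h>0$, $J_{hM}$ is nonexpansive
and everywhere defined, and $\|u-J_{hM}u\|\leq h\|g\|$ whenever $g\in Mu$. By the
Rockafellar--Vesel\'y theorem \cite[Chapter~21]{BC11}, $M$ is locally bounded at a point if and only
if that point is not on the boundary of its domain. We also use Opial's lemma: if $S\neq\varnothing$,
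if $(\|x_n-u\|)_{n\in\NN}$ converges for every $u\in S$, and if all weak sequential cluster points of
$(x_n)_{n\in\NN}$ lie in $S$, then $(x_n)_{n\in\NN}$ converges weakly to a point of $S$.

\begin{lemma}
\label{l:range}
Let $M\colon\HH\to2^\HH$ be maximally monotone and let $\overline x\in\zer M$.
\begin{enumerate}
\item If $0\in\inte\ran M$, there exist $r>0$ and $K>0$ such that, whenever $\|g\|\leq r$, there is
$u\in M^{-1}g$ with $\|u-\overline x\|\leq K$.
\item If $0\notin\inte\ran M$, then, for every $R>0$,
\[
\inf\big\{\|g\|\;\big|\;(u,g)\in\gra M,\ R\leq\|u-\overline x\|\leq R+1\big\}=0.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
By the Rockafellar--Vesel\'y theorem, $M^{-1}$ is locally bounded at $0$ if and only if
$0\in\inte\ran M$. This gives (i).

For (ii), assume that $\overline x=0$. There is $(u',g')\in\gra M$ with $\|u'\|\geq R+1$ and $\|g'\|$
as small as we wish. Set $s=(R+1)/\|u'\|$, $u=J_M(su')$, and $g=su'-u\in Mu$. Then $\|u\|\leq R+1$
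and, by monotonicity,
\[
0\leq(1-s)\scal{g}{u}+s\scal{g-g'}{u-u'}=-\|g\|^2-s\scal{g'}{u-u'} .
\]
Hence $\|g\|^2\leq2(R+1)\|g'\|$. Since $\|u\|\geq R+1-\|g\|$, the claim follows.
\end{proof}

In finite dimension, (ii) and compactness produce a second zero. In that case, therefore,
Problem~\ref{prob} is well-posed if and only if its solution is unique.

Let $(\Omega,\FF,\PP)$ be a complete probability space with a filtration $(\FF_n)_{n\in\NN}$, and
write $\E_n=\E[\,\cdot\,|\FF_n]$. A sequence is adapted if its $n$th term is $\FF_n$-measurable.
Let $\varepsilon\in\left]0,1\right[$ and let $(m_n)_{n\in\NN}$ be an adapted sequence in
$[0,1-\varepsilon]$. The series $t_n$ in \eqref{e:t} satisfies
\begin{equation}
\label{e:trec}
t_n=1+m_nt_{n+1}\quad\text{and}\quad1\leq t_n\leq1/\varepsilon .
\end{equation}
In general $(t_n)_{n\in\NN}$ is not adapted. We set
\begin{equation}
\label{e:eta}
\eta_n=\E_{n+1}[t_{n+1}]-\E_n[t_{n+1}]\quad\text{and}\quad\vartheta_n=\sqrt{\E_n[\eta_n^2]}.
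\end{equation}
The next lemma is a martingale convergence theorem for sums with these anticipating weights.

\begin{lemma}
\label{l:series}
For every $n\in\NN$, let $\nu_n$ be a real, square integrable, $\FF_{n+1}$-measurable random variable.
Then the series
\[
\sum_{n\in\NN}\big(t_{n+1}\nu_n-\E_n[t_{n+1}\nu_n]\big)
\]
converges a.s.\ on the event $\{\sum_n\E_n[\nu_n^2]<+\infty\}$.
\end{lemma}

\begin{proof}
Let $K\in\NN$. Multiplying $\nu_n$ by the indicator of
$\{\sum_{k\leq n}\E_k[\nu_k^2]\leq K\}\in\FF_n$ does not change the series on
$\{\sum_k\E_k[\nu_k^2]\leq K\}$. We may therefore assume that $\sum_n\E[\nu_n^2]<+\infty$.

Define an adapted sequence by $a_0=0$ and $a_{n+1}=m_na_n+\nu_n$. By convexity,
$a_{n+1}^2\leq(1-\varepsilon)a_n^2+\nu_n^2/\varepsilon$. Hence $\sum_n\E[a_n^2]<+\infty$, and
$a_n\to0$ a.s. Set $\tau_n=\E_n[t_n]$ and $\xi_n=\tau_{n+1}\nu_n+m_n\eta_na_n$. By \eqref{e:trec},
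$m_n\eta_n=m_n\tau_{n+1}-(\tau_n-1)$, and therefore
\[
t_{n+1}\nu_n=t_{n+1}a_{n+1}-(t_n-1)a_n,\qquad \xi_n=\tau_{n+1}a_{n+1}-(\tau_n-1)a_n .
\]
Subtracting and summing, we get
\[
\sum_{n<N}(t_{n+1}\nu_n-\xi_n)=(t_N-\tau_N)a_N\to0\quad\text{a.s.}
\]
Now $\xi_n$ is $\FF_{n+1}$-measurable, $\E_n[\xi_n]=\E_n[t_{n+1}\nu_n]$, and
$\sum_n\E[\xi_n^2]<+\infty$. Thus the sums $\sum_{n<N}(\xi_n-\E_n[t_{n+1}\nu_n])$ form a martingale
which is bounded in $L^2$, and they converge a.s.
\end{proof}

\section{Main results}
\label{s:main}

The following is \cite[Algorithm~3.1]{RVV}, with the same parameter ranges, except that the parameters
are now allowed to be random.

\begin{algorithm}
\label{a:main}
Fix $\varepsilon\in\left]0,\min\{1,\beta\}\right[$. Let $(\alpha_n,\lambda_n,\gamma_n)_{n\in\NN}$ be an
adapted sequence in $[0,1-\varepsilon]\times[\varepsilon,1]\times[\varepsilon,(2-\varepsilon)\beta]$.
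Let $x_0$ and $(e_n)_{n\in\NN}$ be square integrable $\HH$-valued random variables such that $x_0$ is
$\FF_0$-measurable and $e_n$ is $\FF_{n+1}$-measurable. Starting from $x_{-1}=x_0$, iterate
\begin{equation}
\label{e:alg}
(\forall n\in\NN)\quad
\left\lfloor
\begin{array}{l}
w_n=x_n+\alpha_n(x_n-x_{n-1})\\
z_n=w_n-\gamma_nU(Bw_n+e_n)\\
p_n=J_{\gamma_nUA}z_n\\
x_{n+1}=x_n+\lambda_n(p_n-x_n).
\end{array}
\right.
\end{equation}
\end{algorithm}

By induction, $(x_n)_{n\in\NN}$ is adapted and square integrable. We define $m_n$, $t_n$, $\eta_n$, and
$\vartheta_n$ by \eqref{e:t} and \eqref{e:eta}. A triple
$(\alpha,\lambda,\gamma)\in\left]0,1\right[\times\left]0,1\right]\times\left]0,2\beta\right[$
\emph{dominates} $(\alpha_n,\lambda_n,\gamma_n)$ if $\alpha_n\leq\alpha$, $\lambda_n\leq\lambda$, and
$\gamma_n\leq\gamma$. It is \emph{stable} if
\begin{equation}
\label{e:stable}
\Delta=1-\lambda+\Big(1-\frac{\gamma}{2\beta}\Big)(1-\lambda\alpha)^2-\lambda^2\alpha(1+\alpha)>0 .
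\end{equation}
Every triple with $\lambda\leq1/2$ is stable. For $\lambda=1$, \eqref{e:stable} reads
$1-3\alpha>\gamma(1-\alpha)^2/(2\beta)$, which is the deterministic condition of
\cite[Theorem~2]{LP15}.

\emph{In the proofs of this section we assume that $U=\Id$.} To see that this loses nothing, endow
$\HH$ with the equivalent scalar product $\scal{\cdot}{U^{-1}\cdot}$. Then $UA$ is maximally monotone
\cite[Lemma~3.7]{CV14}, $UB$ is $\beta$-cocoercive, and \eqref{e:alg} is the unpreconditioned iteration
for $UA$, $UB$, and the errors $Ue_n$. The zeros and the property $0\in\inte\ran(A+B)$ are unchanged,
and bounds on the errors change only by constant factors.

The operator $M=A+B$ is maximally monotone. We set
\[
d_n=x_n-x_{n-1},\quad D_n=\sqrt{\|d_n\|^2+\|d_{n+1}\|^2},\quad y_n=x_n+(t_n-1)d_n,\quad
h_n=t_{n+1}\lambda_n\gamma_n ,
\]
so that $\varepsilon^2\leq h_n\leq2\beta/\varepsilon$. The letter $C$ denotes a positive constant,
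independent of $n$, which may change from line to line. By \eqref{e:alg} and \eqref{e:trec},
\begin{equation}
\label{e:id}
\lambda_n(p_n-x_n)=d_{n+1},\quad\lambda_n(p_n-w_n)=d_{n+1}-m_nd_n,\quad
y_{n+1}-y_n=t_{n+1}(d_{n+1}-m_nd_n).
\end{equation}
Since $B$ is Lipschitz continuous, we also have
\begin{equation}
\label{e:g}
g_n=\gamma_n^{-1}(w_n-p_n)+Bp_n-Bw_n-e_n\in Mp_n\quad\text{and}\quad\|g_n\|\leq CD_n+\|e_n\| .
\end{equation}

Both convergence and divergence will be derived from the next estimate. It holds along each sample
path and at every point of $\gra M$.

\begin{lemma}
\label{l:energy}
Fix a sample path of Algorithm~\ref{a:main}, with $U=\Id$. In each of the two cases below there are
constants $\kappa,C>0$ and numbers $q_n\in[\kappa,C]$ such that
$\Phi_n(u)=\|y_n-u\|^2+q_n\|d_n\|^2$ satisfies, for all $n\geq n_0$ and all $(u,g)\in\gra M$,
\begin{equation}
\label{e:energy}
\Phi_{n+1}(u)+\kappa D_n^2\leq\Phi_n(u)-2h_n\scal{x_n-u}{g+e_n}+C\|g+e_n\|^2+\zeta_n .
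\end{equation}
\begin{enumerate}
\item $n_0=0$ and $\zeta_n=C(\alpha_n\|d_n\|^2+\alpha_{n+1}\|d_{n+1}\|^2)$.
\item A stable triple dominates $(\alpha_n,\lambda_n,\gamma_n)$ for all $n\geq n_0$, and $\zeta_n=0$.
\end{enumerate}
The constants depend only on $\varepsilon$, $\beta$, and the triple, and $q_n$ is a fixed polynomial
in $t_n$.
\end{lemma}

\begin{proof}
Let $(\alpha,\lambda,\gamma)$ be $(1-\varepsilon,1,(2-\varepsilon)\beta)$ in case (i), and the stable
triple in case (ii). Set
\[
m=\lambda\alpha,\quad\rho=1-\frac{\gamma}{2\beta},\quad
b=1+\alpha+\frac{\rho(1-m)}{\lambda},\quad c=\frac{1-\lambda+\rho(1-m)}{\lambda},
\]
and note that $c-mb=\Delta/\lambda$. Let $n\geq n_0$ and $f=g+e_n$. We have
$\gamma_n^{-1}(w_n-p_n)-Bw_n-e_n\in Ap_n$ and $g-Bu\in Au$. Moreover, \eqref{e:coco} and Young's
inequality give $\scal{Bw_n-Bu}{p_n-u}\geq-\|p_n-w_n\|^2/(4\beta)$. Hence, by the monotonicity of $A$,
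\begin{equation}
\label{e:basic}
\|p_n-u\|^2\leq\|w_n-u\|^2-\rho\|p_n-w_n\|^2-2\gamma_n\scal{p_n-u}{f}.
\end{equation}
Set $\delta_n=\|x_n-u\|^2-\|x_{n-1}-u\|^2$. Then
\begin{align*}
\|w_n-u\|^2&=\|x_n-u\|^2+\alpha_n\delta_n+\alpha_n(1+\alpha_n)\|d_n\|^2,\\
\delta_{n+1}&=\lambda_n\big(\|p_n-u\|^2-\|x_n-u\|^2\big)-(\lambda_n^{-1}-1)\|d_{n+1}\|^2,\\
\lambda_n^2\|p_n-w_n\|^2&\geq(1-m)\|d_{n+1}\|^2-(m^{-1}-1)m_n^2\|d_n\|^2,
\end{align*}
where the last line follows from \eqref{e:id} and Young's inequality. We combine these relations with
\eqref{e:basic} and use $\alpha_n\leq\alpha$, $\lambda_n\leq\lambda$, and
$m_n^2/(m\lambda_n)\leq m_n/\lambda$. This gives
\begin{equation}
\label{e:delta}
\delta_{n+1}+c\|d_{n+1}\|^2\leq m_n\big(\delta_n+b\|d_n\|^2\big)-2\lambda_n\gamma_n\scal{p_n-u}{f}.
\end{equation}
Next, let
\[
\Psi_n=\|x_n-u\|^2+(t_n-1)\delta_n=\|y_n-u\|^2-t_n(t_n-1)\|d_n\|^2 .
\]
Then $\Psi_{n+1}=\|x_n-u\|^2+t_{n+1}\delta_{n+1}$. Multiplying \eqref{e:delta} by $t_{n+1}$ and using
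\eqref{e:trec}, we obtain
\begin{equation}
\label{e:Psi}
\Psi_{n+1}+ct_{n+1}\|d_{n+1}\|^2\leq\Psi_n+b(t_n-1)\|d_n\|^2-2h_n\scal{p_n-u}{f}.
\end{equation}
We claim that, in both cases,
\begin{equation}
\label{e:pre}
\Phi_{n+1}(u)+2\kappa D_n^2\leq\Phi_n(u)-2h_n\scal{p_n-u}{f}+\zeta_n .
\end{equation}

In case (i), take $\kappa=c/4$ and $q_n=2\kappa$. Since $0\leq t_k-1\leq\alpha_k/\varepsilon$ for every
$k$, \eqref{e:pre} follows from \eqref{e:Psi}.

In case (ii), we have $t_n\leq1/(1-m)$, that is, $t_n-1\leq mt_n$. Furthermore,
\[
\lambda\big((1-m)b-1\big)=m(1-\lambda-m)+\rho(1-m)^2=\Delta+(\lambda+m-1).
\]
The middle expression is positive if $\lambda+m\leq1$, and the last one is positive otherwise. Hence
$b>1/(1-m)$, and so $t_n-1\leq mb$. Take $\kappa=(c-mb)/4>0$ and
$q_n=t_n(mb+2\kappa-t_n+1)\geq2\kappa$. Then $\Phi_n(u)=\Psi_n+(mb+2\kappa)t_n\|d_n\|^2$, and
\eqref{e:pre} follows from \eqref{e:Psi}, $c=mb+4\kappa$, and $b(t_n-1)\leq mbt_n$.

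Finally, \eqref{e:id} gives $2h_n|\scal{p_n-x_n}{f}|\leq\kappa\|d_{n+1}\|^2+C\|f\|^2$. Thus
\eqref{e:pre} implies \eqref{e:energy}.
\end{proof}

Since $t_n$ is bounded and $q_n\in[\kappa,C]$, we have, for every $u\in\HH$ and $n\geq n_0$,
\begin{equation}
\label{e:equiv}
C^{-1}\big(\|x_n-u\|^2+\|d_n\|^2\big)\leq\Phi_n(u)\leq C\big(\|x_n-u\|^2+\|d_n\|^2\big).
\end{equation}

Our first theorem shows that the bias which matters is that of the weighted error $t_{n+1}e_n$.

\begin{theorem}
\label{t:suff}
Consider Algorithm~\ref{a:main}, and let $\Omega_0$ be the event on which the following three
conditions hold.
\begin{enumerate}
\item[\rm(a)] $\sum_n\E_n[\|e_n\|^2]<+\infty$.
\item[\rm(b)] $\sum_n\|\E_n[t_{n+1}e_n]\|<+\infty$.
\item[\rm(c)] Either \eqref{e:online} holds, or some stable triple dominates
$(\alpha_n,\lambda_n,\gamma_n)$ for all large $n$.
\end{enumerate}
Then, a.s.\ on $\Omega_0$, there exists $\overline x\in\Sol$ with the following properties.
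\begin{enumerate}
\item $x_n\weakly\overline x$ and $\sum_n\|x_n-x_{n-1}\|^2<+\infty$.
\item $Bx_n\to B\overline x$. In particular, $x_n\to\overline x$ if $B$ is demiregular at $\overline x$.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $u\in\Sol$ and set
\[
R_n=1+\max_{0\leq k\leq n}\|x_k-u\|,\qquad\nu_n=R_n^{-1}\lambda_n\gamma_n\scal{x_n-u}{e_n}.
\]
Then $|\nu_n|\leq2\beta\|e_n\|$ and $|\E_n[t_{n+1}\nu_n]|\leq2\beta\|\E_n[t_{n+1}e_n]\|$. By (a), (b),
and Lemma~\ref{l:series}, $\sum_nt_{n+1}\nu_n$ converges a.s.\ on $\Omega_0$. The truncation used in the
proof of that lemma also shows that $\sum_n\|e_n\|^2<+\infty$ a.s.\ on the event (a).

Fix a sample path in $\Omega_0$ along which both series converge; constants may now depend on it.
By (c) and Lemma~\ref{l:energy} with $g=0$, there is a summable sequence $(\zeta_n')_{n\in\NN}$ such that
\begin{equation}
\label{e:fejer}
(\forall n\geq n_0)\quad\Phi_{n+1}(u)+\kappa D_n^2\leq\Phi_n(u)-2R_nt_{n+1}\nu_n+\zeta_n' .
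\end{equation}
As $(R_n)_{n\in\NN}$ is nondecreasing, summation by parts gives
$|\sum_{k=n_0}^nR_kt_{k+1}\nu_k|\leq CR_n$. Hence \eqref{e:fejer} and \eqref{e:equiv} yield
$\|x_{n+1}-u\|^2\leq CR_n$. Consequently $(R_n-1)^2\leq CR_n$, and $(R_n)_{n\in\NN}$ is bounded.
By Abel's test, $\sum_nR_nt_{n+1}\nu_n$ converges. It now follows from \eqref{e:fejer} that
$\sum_nD_n^2<+\infty$ and that $(\Phi_n(u))_{n\geq n_0}$ converges. Since $d_n\to0$,
$(\|x_n-u\|)_{n\in\NN}$ converges too.

(i): Apply the above to each point of a countable dense subset of $\Sol$. By density, a.s.\ on
$\Omega_0$, $(\|x_n-u\|)_{n\in\NN}$ converges for every $u\in\Sol$. By \eqref{e:id} and \eqref{e:g},
$p_n-x_n\to0$ and $g_n\to0$. Hence all weak sequential cluster points of $(x_n)_{n\in\NN}$ lie in
$\Sol$, and Opial's lemma applies.

(ii): By \eqref{e:g}, \eqref{e:coco}, and the monotonicity of $A$,
$\beta\|Bp_n-B\overline x\|^2\leq\scal{g_n}{p_n-\overline x}\to0$. Since $Bx_n-Bp_n\to0$, the claim
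follows.
\end{proof}

We now turn to the exact criterion. A \emph{noise level} is an adapted sequence
$\sigma=(\sigma_n)_{n\in\NN}$ of nonnegative square integrable random variables such that
$\sum_n\sigma_n^2<+\infty$ a.s. The errors in Algorithm~\ref{a:main} form a \emph{noise of level
$\sigma$} if
\[
(\forall n\in\NN)\quad\E_n[e_n]=0\quad\text{and}\quad\E_n[\|e_n\|^2]\leq\sigma_n^2\quad\text{a.s.}
\]
They form an \emph{admissible noise} if this holds for some noise level. This is the assumption on the
errors made in \cite{RVV}.

\begin{theorem}
\label{t:main}
In Algorithm~\ref{a:main}, fix $x_0$ and the adapted parameters, and suppose that a deterministic stable
triple dominates $(\alpha_n,\lambda_n,\gamma_n)$ for every $n\in\NN$. Let $\sigma$ be a noise level and
set
\[
\Omega_\sigma=\Big\{\sum_{n\in\NN}\sigma_n\vartheta_n<+\infty\Big\}.
\]
Then the following hold.
\begin{enumerate}
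\item For every noise of level $\sigma$, the conclusions of Theorem~\ref{t:suff} hold a.s.\ on
$\Omega_\sigma$.
\item Suppose that $0\in\inte\ran(A+B)$. For every admissible noise, a.s., $(x_n)_{n\in\NN}$ is bounded
and its weak sequential cluster points lie in $\Sol$.
\item There is a noise of level $\sigma$ such that, a.s.\ on $\Omega\smallsetminus\Omega_\sigma$, every
point of $\Sol$ is a strong cluster point of $(x_n)_{n\in\NN}$ and, if $0\notin\inte\ran(A+B)$, then
$(x_n)_{n\in\NN}$ is also unbounded.
\end{enumerate}
In particular, $(x_n)_{n\in\NN}$ converges weakly a.s.\ for every noise of level $\sigma$ if and only if
$\PP(\Omega_\sigma)=1$ or Problem~\ref{prob} is well-posed. The limit is then a.s.\ in $\Sol$.
\end{theorem}

\begin{proof}
(i): Since $e_n$ is $\FF_{n+1}$-measurable and $\E_n[e_n]=0$, we have
\begin{equation}
\label{e:cov}
\E_n[t_{n+1}e_n]=\E_n[\eta_ne_n].
\end{equation}
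The norm of this vector is at most $\sigma_n\vartheta_n$, so Theorem~\ref{t:suff} applies.

In the rest of the proof we use Lemma~\ref{l:energy}(ii) with $n_0=0$, and we fix $\overline x\in\Sol$.

(ii): An admissible noise satisfies $e_n\to0$ a.s. We fix such a sample path and let the constants
depend on it.

We first prove boundedness. Take $r$ and $K$ from Lemma~\ref{l:range}(i), and let $n$ be so large that
$\|e_n\|\leq r/2$. Choose $(u,g)\in\gra M$ with $\|g\|\leq r$,
$\scal{x_n-\overline x}{g}=r\|x_n-\overline x\|$, and $\|u-\overline x\|\leq K$. Then
$\scal{x_n-u}{g+e_n}\geq\frac r2\|x_n-\overline x\|-2rK$. Moreover,
\[
\Phi_{n+1}(\overline x)-\Phi_n(\overline x)
=\Phi_{n+1}(u)-\Phi_n(u)+2\scal{y_{n+1}-y_n}{u-\overline x},
\]
and $\|y_{n+1}-y_n\|\leq CD_n$ by \eqref{e:id}. Thus \eqref{e:energy} gives
\[
\Phi_{n+1}(\overline x)-\Phi_n(\overline x)\leq C+CD_n-\kappa D_n^2-\varepsilon^2r\|x_n-\overline x\|
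\leq C'-\|d_n\|-\varepsilon^2r\|x_n-\overline x\|
\]
for some constant $C'$. These increments are at most $C'$ and, by \eqref{e:equiv}, they are negative
whenever $\Phi_n(\overline x)$ exceeds a fixed value. Hence $(\Phi_n(\overline x))_{n\in\NN}$ is bounded,
and so are $(x_n)_{n\in\NN}$ and $(p_n)_{n\in\NN}$.

We next show that $(x_n,0)$ approaches $\gra M$. To do so, we compare the algorithm with an exact
proximal sequence, started at a recent time at which the steps were short. By \eqref{e:energy} at
$(\overline x,0)$, $\kappa D_n^2\leq\Phi_n(\overline x)-\Phi_{n+1}(\overline x)+C\|e_n\|$. Hence there is
a constant $C_0$ such that, for every integer $L\geq1$, $\sum_{j=1}^LD_{n-j}^2\leq C_0$ for all
sufficiently large $n$. Fix $L$ and such an $n$, and set $H_L=\sum_{j=1}^L1/j$. Then there is
$j\in\{1,\ldots,L\}$ such that $N=n-j$ satisfies
\begin{equation}
\label{e:quiet}
jD_N^2\leq C_0/H_L .
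\end{equation}
Set $u_N=p_N$ and, for $N\leq k<n$,
\[
u_{k+1}=J_{h_kM}u_k,\qquad v_k=h_k^{-1}(u_k-u_{k+1})\in Mu_{k+1}.
\]
By \eqref{e:g} and induction, $\|v_k\|\leq\|g_N\|$ and $\|u_{k+1}-\overline x\|\leq\|p_N-\overline x\|$.
Expanding the square, we get
\[
\Phi_k(u_{k+1})\leq\Phi_k(u_k)+2h_k\scal{y_k-u_{k+1}}{v_k}.
\]
We add this to \eqref{e:energy} at the point $(u_{k+1},v_k)$. With constants independent of $n$ and $L$,
we obtain
\begin{align*}
\Phi_{k+1}(u_{k+1})-\Phi_k(u_k)
&\leq-\kappa D_k^2+2h_k(t_k-1)\scal{d_k}{v_k}-2h_k\scal{x_k-u_{k+1}}{e_k}+C\|v_k+e_k\|^2\\
&\leq C\big(\|g_N\|^2+\|e_k\|\big).
\end{align*}
Also $\Phi_N(u_N)\leq CD_N^2$, by \eqref{e:id} and \eqref{e:equiv}. Summing over $k$ and using
\eqref{e:g}, \eqref{e:equiv}, and \eqref{e:quiet}, we arrive at
\[
\|x_n-u_n\|^2+\|v_{n-1}\|^2\leq\frac{C}{H_L}+CL\max_{n-L\leq k<n}\|e_k\| .
\]
Since $(u_n,v_{n-1})\in\gra M$, the squared distance from $(x_n,0)$ to $\gra M$ has upper limit at most
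$C/H_L$. Letting $L\to+\infty$ shows that this distance tends to $0$. The closedness of $\gra M$ then
gives (ii).

(iii): The noise is built in stages. Call a bounded set $S\subset\HH$ a \emph{target} if
$\inf\{\|g\|\mid u\in S,\ g\in Mu\}=0$.

\emph{Claim.} Suppose that $e_0,\ldots,e_{N-1}$ have been chosen. Let $S$ be a target and let
$\delta>0$. There exist an integer $T\geq1$, a point $u\in S$, and errors $e_N,\ldots,e_{N+T-1}$ of
level $\sigma$ such that
\begin{equation}
\label{e:claim}
\PP\Big(\Big\{\min_{N\leq n\leq N+T}\|x_n-u\|>\delta\Big\}\smallsetminus\Omega_\sigma\Big)\leq\delta .
\end{equation}

To prove the claim, choose $K$ such that $\PP(\sum_n\sigma_n^2>K)\leq\delta/3$. Let $T\geq1$ be arbitrary
for the moment, and take $u\in S$ and $g\in Mu$ with $\|g\|\leq1/T$. For $N\leq n<N+T$, define
recursively
\begin{equation}
\label{e:steer}
e_n=\sigma_n\,\frac{\eta_n}{\vartheta_n}\,\frac{x_n-u}{\|x_n-u\|},
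\end{equation}
with $e_n=0$ if a denominator vanishes. Then $e_n$ is $\FF_{n+1}$-measurable, $\E_n[e_n]=0$, and
$\E_n[\|e_n\|^2]\leq\sigma_n^2$. By \eqref{e:cov},
\begin{equation}
\label{e:drift}
\E_n\big[h_n\scal{x_n-u}{e_n}\big]=\lambda_n\gamma_n\sigma_n\vartheta_n\|x_n-u\| .
\end{equation}
By \eqref{e:energy} and \eqref{e:equiv}, there is a deterministic constant $C$, independent of $T$ and
$u$, such that
\begin{equation}
\label{e:steer2}
\Phi_{n+1}(u)+2h_n\scal{x_n-u}{e_n}\leq\Big(1+\frac CT\Big)\Phi_n(u)+\frac CT+C\|e_n\|^2 .
\end{equation}
Consider the decreasing events
\[
G_n=\Big\{\sum_{k\leq n}\sigma_k^2\leq K\Big\}\cap\Big\{\min_{N\leq k\leq n}\|x_k-u\|>\delta\Big\}\in\FF_n,
\]
and set $\varphi_n=\E[\one_{G_n}\Phi_n(u)]$. Multiply \eqref{e:steer2} by $\one_{G_n}$ and take
expectations. In view of \eqref{e:drift} and $G_{n+1}\subset G_n$,
\[
\varphi_{n+1}+2\varepsilon^2\delta\,\E[\one_{G_n}\sigma_n\vartheta_n]
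\leq\Big(1+\frac CT\Big)\varphi_n+\frac CT+C\,\E[\one_{G_n}\sigma_n^2].
\]
We have $\sum_n\one_{G_n}\sigma_n^2\leq K$, and
$\varphi_N\leq\overline\varphi=\sup_{u'\in S}\E[\Phi_N(u')]<+\infty$ because $S$ is bounded. Divide the
last display by $(1+C/T)^{n+1-N}$, which lies in $[1,\exp C]$, and sum over $n$. With
$Z_T=\sum_{n=N}^{N+T-1}\sigma_n\vartheta_n$, this gives
\begin{equation}
\label{e:budget}
\E[\one_{G_{N+T}}Z_T]\leq C_1,\qquad\text{where}\quad
C_1=\frac{(\overline\varphi+C+CK)\exp C}{2\varepsilon^2\delta}.
\end{equation}
The constant $C_1$ depends neither on $T$ nor on $u$. The variable $Z_T$ depends neither on $u$ nor on
the noise, and $Z_T\to+\infty$ outside $\Omega_\sigma$. We can therefore first choose $T$ such that
$\PP(\{Z_T<3C_1/\delta\}\smallsetminus\Omega_\sigma)\leq\delta/3$, and then choose $(u,g)$. The event in
\eqref{e:claim} is contained in
\[
\Big\{\sum_n\sigma_n^2>K\Big\}\cup\big(\{Z_T<3C_1/\delta\}\smallsetminus\Omega_\sigma\big)
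\cup\big(G_{N+T}\cap\{Z_T\geq3C_1/\delta\}\big).
\]
By \eqref{e:budget} and Markov's inequality, the third event also has probability at most $\delta/3$.
This proves the claim.

Every singleton $\{u\}\subset\Sol$ is a target. If $0\notin\inte\ran M$, so is every shell
$\{u\mid R\leq\|u-\overline x\|\leq R+1\}$ with $R\in\{1,2,\ldots\}$, by Lemma~\ref{l:range}(ii).
Take a sequence $(S_i)_{i\in\NN}$ of targets in which each point of a countable dense subset of $\Sol$
occurs infinitely often and, if $0\notin\inte\ran M$, each of these shells occurs. Apply the claim
successively to $S_i$ with $\delta=2^{-i}$. This defines a noise of level $\sigma$. By the
Borel--Cantelli lemma, a.s.\ outside $\Omega_\sigma$ and for all large $i$, the iterates come within
$2^{-i}$ of $S_i$ during stage $i$. This proves (iii).

For the last assertion, sufficiency follows from (i) and (ii). If the problem is not well-posed, the
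sequence in (iii) has two distinct strong cluster points or is unbounded, a.s.\ outside $\Omega_\sigma$.
In either case it does not converge weakly.
\end{proof}

\begin{corollary}
\label{c:main}
In the setting of Theorem~\ref{t:main}, $(x_n)_{n\in\NN}$ converges weakly a.s.\ for every admissible
noise if and only if $\sum_n\vartheta_n^2<+\infty$ a.s.\ or Problem~\ref{prob} is well-posed.
\end{corollary}

\begin{proof}
Sufficiency follows from Theorem~\ref{t:main} and the Cauchy--Schwarz inequality. For necessity, take
$\sigma_n=\vartheta_n/(1+\sum_{k\leq n}\vartheta_k^2)$. Then $\sum_n\sigma_n^2\leq1$ and, by the
Abel--Dini theorem, $\sum_n\sigma_n\vartheta_n=+\infty$ wherever $\sum_n\vartheta_n^2=+\infty$.
\end{proof}

\begin{remark}
We comment on the scope of Theorem~\ref{t:main}.
\begin{enumerate}
\item If $A+B=\partial F$ for a proper lower semicontinuous convex function $F$, well-posedness means
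that $F$ is coercive and has a unique minimizer. Thus, in infinite dimension, the unbounded iterates of
(iii) occur even for least squares with a compact injective operator, where the solution is unique.
\item If the problem is not well-posed and $\inf_n\vartheta_n>0$, the criterion becomes
$\sum_n\sigma_n<+\infty$. By Theorem~\ref{t:suff}, this condition also suffices for biased errors, so
nothing is gained from unbiasedness.
\item The theorem keeps the parameter process fixed and varies the noise. If the parameters are computed
from the iterates by a feedback rule, then (i) and (ii) apply to the process that the rule produces.
Part (iii) does not apply directly, because changing the noise changes that process. Two feedback rules
are treated in Section~\ref{s:online}.
\end{enumerate}
\end{remark}

\begin{remark}
The results and their proofs are related to earlier work as follows.
\begin{enumerate}
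\item The weights $t_n$ were used for deterministic inertial splitting by Attouch and Cabot \cite{AC19},
and auxiliary sequences such as $y_n$ are standard for momentum methods; see \cite{SGD21}. The
computation leading to \eqref{e:delta} goes back to \cite{AA01}. Conditions of the type \eqref{e:stable}
appear in \cite{LP15} and, for relaxations of the form used in \eqref{e:alg}, in \cite{CP25}. Both
papers require the inertia to be nondecreasing in a suitable sense, which rules out the oscillations
studied here. A stochastic analysis is proposed as future work in \cite[Section~3.5]{CP25}.
\item The stochastic quasi-Fej\'er method \cite{CP15}, used in \cite{RVV} and developed for random
relaxation parameters in \cite{CM25}, relies on an adapted Lyapunov function. Since $\Phi_n$ is not
adapted, we use Lemma~\ref{l:series} instead. Its proof splits a sum into a martingale and a telescoping
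term, a familiar device in stochastic approximation \cite{BMP90}. The comparison with a proximal sequence
in the proof of Theorem~\ref{t:main}(ii) is in the spirit of Kobayashi's estimates \cite{Kob75}.
\item It is known that a correlation between adaptive step sizes and sampled gradients can prevent
convergence \cite{RKK18}. There, the step size depends on the sample that it multiplies. In
Algorithm~\ref{a:main}, all the parameters of a step are fixed before its sample is drawn, and the
correlation arises only through the later inertial steps.
\end{enumerate}
\end{remark}

\section{Applications to inertial rules and to primal-dual splitting}
\label{s:app}

\subsection{A first class of rules: prescribed, slowly varying, and delayed inertia}

We first estimate $\vartheta_n$.

\begin{lemma}
\label{l:theta}
In Algorithm~\ref{a:main}, the following hold.
\begin{enumerate}
\item $\sum_n\vartheta_n^2<+\infty$ a.s.\ on the event $\{\sum_n(m_{n+1}-m_n)^2<+\infty\}$.
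\item Let $m<1$ be a constant such that $m_j\leq m$ for every $j$. If $m_{n+1},\ldots,m_{n+k}$ are
$\FF_n$-measurable, then $\vartheta_n\leq m^{k+1}/(1-m)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For every bounded $\FF_n$-measurable $Z$, Jensen's inequality gives
$\vartheta_n^2\leq\E_n[(t_{n+1}-Z)^2]$. For (ii), let $Z$ be the sum of the first $k+1$ terms of the
series defining $t_{n+1}$.

For (i), set $a_n=t_{n+1}-1/(1-m_n)$, so that $\vartheta_n^2\leq\E_n[a_n^2]$ and
$|a_n|\leq1/\varepsilon$. By \eqref{e:trec},
\[
a_n=m_{n+1}a_{n+1}+\frac1{1-m_{n+1}}-\frac1{1-m_n},
\]
and convexity gives $a_n^2\leq(1-\varepsilon)a_{n+1}^2+\varepsilon^{-5}(m_{n+1}-m_n)^2$. Hence, for
every $N$,
\[
\sum_{n<N}a_n^2\leq\varepsilon^{-3}+\varepsilon^{-6}\sum_{n<N}(m_{n+1}-m_n)^2 .
\]
Let $K\in\NN$, and let $N_K\leq+\infty$ be the first $N$ for which the last sum exceeds $K$. Since
$\{n<N_K\}\in\FF_n$,
\[
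\E\Big[\sum_{n<N_K}\vartheta_n^2\Big]\leq\E\Big[\sum_{n<N_K}a_n^2\Big]
\leq\varepsilon^{-3}+\varepsilon^{-6}(K+1).
\]
The event in (i) is the union over $K$ of the events $\{N_K=+\infty\}$, and the claim follows.
\end{proof}

\begin{corollary}
\label{c:rules}
Consider Algorithm~\ref{a:main} with an admissible noise. The conclusions of Theorem~\ref{t:suff} hold
a.s.\ in each of the following cases.
\begin{enumerate}
\item $\sum_n\alpha_n^2<+\infty$ a.s.
\item Condition {\rm(c)} of Theorem~\ref{t:suff} holds a.s., and $(\lambda_n\alpha_n)_{n\in\NN}$ has
square summable increments a.s.\ (for instance, it is monotone).
\item Condition {\rm(c)} holds a.s., and $(\lambda_n\alpha_n)_{n\in\NN}$ is deterministic. This includes
all deterministic parameters in Algorithm~\ref{a:main} with $\sup_n\lambda_n\leq1/2$.
\end{enumerate}
\end{corollary}

\begin{proof}
In cases (i) and (ii), $\sum_n\vartheta_n^2<+\infty$ a.s.\ by Lemma~\ref{l:theta}(i). In case (iii),
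$\vartheta_n=0$. Condition (b) of Theorem~\ref{t:suff} then follows from \eqref{e:cov} and the
Cauchy--Schwarz inequality. In case (i), condition (c) holds because $\alpha_n\to0$ and
$(\alpha,1,(2-\varepsilon)\beta)$ is stable for small $\alpha$.
\end{proof}

Case (i) contains \cite[Theorem~3.2]{RVV}. The next result shows that it is optimal, and determines how
far in advance an arbitrary inertia has to be decided.

\begin{corollary}
\label{c:sharp}
Suppose that Problem~\ref{prob} is not well-posed. Fix $x_0\in\HH$ and a stable triple
$(\alpha,\lambda,\gamma)$, and let $\lambda_n\equiv\lambda$, $\gamma_n\equiv\gamma$, and
$m=\lambda\alpha$. Say that a class of adapted sequences $(\alpha_n)_{n\in\NN}$ in $[0,\alpha]$ is
\emph{safe} if, on every filtered probability space, $(x_n)_{n\in\NN}$ converges weakly a.s.\ for every
sequence in the class and every admissible noise.
\begin{enumerate}
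\item Let $(a_n)_{n\in\NN}$ be a deterministic sequence in $[0,\alpha]$. The class defined by
$\alpha_n\leq a_n$ for all $n$ is safe if and only if $\sum_na_n^2<+\infty$.
\item Let $c>0$ and $k_n=\lfloor c\log(n+1)\rfloor$. The class of sequences such that
$\alpha_0,\ldots,\alpha_{n+k_n}$ are $\FF_n$-measurable for all $n$ is safe if and only if
$2c\log(1/m)>1$.
\end{enumerate}
\end{corollary}

\begin{proof}
Sufficiency follows from Lemma~\ref{l:theta} and Corollary~\ref{c:main}. For necessity, let
$(\chi_n)_{n\in\NN}$ be independent and uniform on $\{0,1\}$, and let $\FF_n$ be generated by
$\chi_0,\ldots,\chi_{n-1}$. By Corollary~\ref{c:main}, it suffices to find a sequence in the class with
$\sum_n\vartheta_n^2=+\infty$.

(i): Take $\alpha_0=0$ and $\alpha_{n+1}=a_{n+1}\chi_n$. Then $t_{n+2}$ is independent of $\FF_{n+1}$, so
$\eta_n=\lambda a_{n+1}(\chi_n-1/2)\E[t_{n+2}]$ and $\vartheta_n\geq\lambda a_{n+1}/2$.

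(ii): Suppose that $2c\log(1/m)\leq1$, so that $m^{2k_n}\geq1/(n+1)$. Set $n_0=0$ and
$n_{i+1}=n_i+k_{n_i}+1$. Take $\alpha_{n_{i+1}}=\alpha\chi_{n_i}$ for $i\in\NN$, and $\alpha_n=\alpha$ for
all other $n$. This sequence is in the class, because $n+k_n<n_{i+1}$ whenever $n\leq n_i$. With
$k=k_{n_i}$,
\[
t_{n_i+1}=1+m+\cdots+m^{k}+m^{k+1}\chi_{n_i}t_{n_{i+1}+1},
\]
and $t_{n_{i+1}+1}$ is independent of $\FF_{n_i+1}$. Hence $\vartheta_{n_i}^2\geq m^2/(4(n_i+1))$.
Since $n_i\leq i(1+c\log(n_i+1))$, we have $n_i=O(i\log i)$, and the series diverges.
\end{proof}

\subsection{A second class of rules: safeguards and restarts}
\label{s:online}

The usual way to enforce \eqref{e:online} is to fix $\alpha\in\left]0,1-\varepsilon\right]$ and a summable
sequence $(\theta_n)_{n\in\NN}$ in $\left]0,+\infty\right[$, and to set
\begin{equation}
\label{e:safeguard}
\alpha_n=\min\Big\{\alpha,\frac{\theta_n}{\|x_n-x_{n-1}\|^2}\Big\},
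\end{equation}
with $\alpha_n=\alpha$ if $x_n=x_{n-1}$. The choice suggested in \cite[Section~3.1]{LP15} is
$\theta_n$ of order $1/n^2$.

\begin{theorem}
\label{t:safeguard}
Consider Algorithm~\ref{a:main} with the rule \eqref{e:safeguard}.
\begin{enumerate}
\item If $\sum_n\sqrt{\theta_n}<+\infty$, the conclusions of Theorem~\ref{t:suff} hold a.s.\ for every
admissible noise.
\item Suppose that $\sum_n\sqrt{\theta_n}=+\infty$. Let $\HH=\RR$, $A=B=0$, $U=\Id$,
$\beta=\lambda_n=\gamma_n=1$, and $x_0=0$. On a suitable probability space there is an admissible noise
such that $\FF_n$ is generated by $x_0,\ldots,x_n$, $x_n-x_{n-1}\to0$, and $x_n\to+\infty$ a.s. With the
same errors and $\alpha_n\equiv\alpha$, the iterates converge a.s.
\end{enumerate}
\end{theorem}

\begin{proof}
(i): As in \cite{NV22}, the inertial term can be treated as a summable perturbation, since
$\|w_n-x_n\|\leq\sqrt{\alpha\theta_n}$. The same iterates are produced with zero inertia and the errors
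\[
e_n'=e_n+Bw_n-Bx_n-\gamma_n^{-1}U^{-1}(w_n-x_n).
\]
We have $\|e_n'-e_n\|\leq C\sqrt{\theta_n}$, so Theorem~\ref{t:suff} applies with $t_n\equiv1$.

(ii): Set $s_n=\sqrt{\theta_n/\alpha}$ and $\mu_n=\alpha_nd_n$. The iteration reads $d_{n+1}=\mu_n-e_n$,
where
\[
\mu_n=\alpha d_n\ \text{ if }|d_n|\leq s_n,\qquad\mu_n=\alpha s_n^2/d_n\ \text{ otherwise}.
\]
In particular, $|\mu_n|\leq s_n$. Let $(\chi_n)_{n\in\NN}$ be independent, with $\PP(\chi_n=0)=1/2$ and
$\PP(\chi_n=1)=\PP(\chi_n=-1)=1/4$, and let $\FF_n$ be generated by $\chi_0,\ldots,\chi_{n-1}$. Define
$e_n=\mu_n-d_{n+1}$ by prescribing
\[
d_{n+1}=
\begin{cases}
s_{n+1},&\text{if }\chi_n=0;\\
2\mu_n-s_{n+1}+\chi_n(2s_n+3s_{n+1}),&\text{if }\chi_n\neq0.
\end{cases}
\]
Then $\E_n[e_n]=0$ and $|e_n|\leq3s_n+4s_{n+1}$. Hence the noise is admissible and $d_n\to0$.

According as $\chi_n$ equals $0$, $1$, or $-1$, we have $d_{n+1}=s_{n+1}$, $d_{n+1}\geq2s_{n+1}$, or
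$d_{n+1}\leq-4s_{n+1}$. Thus the iterates generate the filtration. In these three cases,
$\mu_{n+1}=\alpha s_{n+1}$, $\mu_{n+1}\geq0$, and $\mu_{n+1}\geq-\alpha s_{n+1}/4$, respectively.
Therefore
\[
\E_n[\mu_{n+1}]\geq\tfrac7{16}\,\alpha s_{n+1}.
\]
The series $\sum_ne_n$ and $\sum_n(\mu_{n+1}-\E_n[\mu_{n+1}])$ converge a.s., since their partial sums are
martingales bounded in $L^2$. As $\sum_ns_n=+\infty$, we conclude that
$x_N=\sum_{n<N}(\mu_n-e_n)\to+\infty$ a.s.

If instead $\alpha_n\equiv\alpha$, then $t_n$ is constant, and the solution of $d_{n+1}=\alpha d_n-e_n$ is
square summable. Theorem~\ref{t:suff} then gives convergence.
\end{proof}

\begin{remark}
The example in (ii) satisfies \eqref{e:online} and conditions (i)--(iii) of \cite[Theorem~3.2]{RVV},
except for the summability of $(\alpha_n)_{n\in\NN}$. Hence \eqref{e:online} can replace that
summability for deterministic parameters, by Corollary~\ref{c:rules}(iii), but not for parameters chosen
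on-line. There is a simple repair. If $\lambda_n$ is constant, the nonincreasing rule
$\alpha_n=\min\{\alpha_{n-1},\theta_n/\|x_n-x_{n-1}\|^2\}$ gives convergence for every summable
$(\theta_n)_{n\in\NN}$, by Corollary~\ref{c:rules}(ii).
\end{remark}

The errors constructed so far depend on the iterates. In the next example they are independent and
Gaussian, and the rule is the function value restart of \cite{OC15}, applied to a constant inertia.

\begin{example}
\label{ex:restart}
Consider the minimization of $F(a,b)=b^2/2$ over $\RR\times\left[0,+\infty\right[$. Thus $A$ is the normal
cone operator of this half-plane, $B=\nabla F$, $U=\Id$, and $\beta=1$. Let $x_0=0$,
$\lambda_n=\gamma_n=1$, and
\[
\alpha_n=1/5\ \text{ if }F(x_n)\leq F(x_{n-1}),\qquad\alpha_n=0\ \text{ otherwise}.
\]
Let $e_n=-s_n\chi_n(1,1)$, where $(\chi_n)_{n\in\NN}$ are independent standard Gaussian variables and
$(s_n)_{n\in\NN}$ is a square summable sequence in $\left]0,+\infty\right[$. Let $\FF_n$ be generated by
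$\chi_0,\ldots,\chi_{n-1}$. The triple $(1/5,1,1)$ is stable, so every deterministic inertia in $[0,1/5]$
gives almost sure convergence, by Corollary~\ref{c:rules}(iii). With the restart rule, the iterates
converge a.s.\ if $\sum_ns_n<+\infty$, by Theorem~\ref{t:suff}. We show that otherwise their first
coordinate tends to $-\infty$ a.s.

The second coordinate of $x_{n+1}$ is $s_n\max\{\chi_n,0\}$. Hence $\alpha_{n+1}=1/5$ if $\chi_n\leq0$,
while $\alpha_{n+1}=0$ if $\chi_{n-1}\leq0<\chi_n$. Since $t_{n+1}-1=\alpha_{n+1}t_{n+2}$ and
$1\leq t_{n+2}\leq5/4$, we get, for $n\geq1$,
\[
\E_n[t_{n+1}\chi_n]=\E_n[(t_{n+1}-1)\chi_n]
\leq\frac1{\sqrt{2\pi}}\Big(-\frac15+\frac14\one_{\{\chi_{n-1}>0\}}\Big).
\]
The series $\sum_{n\geq1}s_n(\one_{\{\chi_{n-1}>0\}}-1/2)$ converges a.s., and $-1/5+1/8<0$. Thus, if
$\sum_ns_n=+\infty$, Lemma~\ref{l:series} gives $\sum_nt_{n+1}s_n\chi_n=-\infty$ a.s. The first
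coordinate of $d_{n+1}-\alpha_nd_n$ is $s_n\chi_n$, which tends to $0$ a.s. Hence the first coordinate of
$d_n$ tends to $0$ and, by \eqref{e:id}, that of $y_n$ tends to $-\infty$. The same is then true of
$x_n=y_n-(t_n-1)d_n$.
\end{example}

\subsection{Stochastic inertial primal-dual splitting}

Let $\KK$ and $\GG$ be real separable Hilbert spaces and let $L\colon\KK\to\GG$ be bounded and linear.
Let $A_1$ and $A_2$ be maximally monotone operators on $\KK$ and $\GG$, respectively, and let $V$ and $W$
be bounded, self-adjoint, strongly positive linear operators on these spaces. Let $B_1\colon\KK\to\KK$ and
$B_2\colon\GG\to\GG$ satisfy \eqref{e:coco} with a constant $\nu>0$ in place of $\beta$, and with $V$ and
$W$, respectively, in place of $U$. Suppose that the Kuhn--Tucker operator
\[
\boldsymbol M\colon(x,v)\mapsto(A_1x+B_1x+L^*v)\times(A_2v+B_2v-Lx)
\]
has a zero. In product spaces, the coupled systems with parallel sums of \cite[Problem~4.1]{RVV} take
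this form, and the first primal-dual method of that paper reads
\begin{equation}
\label{e:pd}
(\forall n\in\NN)\quad
\left\lfloor
\begin{array}{l}
(\widetilde x_n,\widetilde v_n)=(x_n,v_n)+\alpha_n(x_n-x_{n-1},v_n-v_{n-1})\\
p_{1,n}=J_{VA_1}\big(\widetilde x_n-V(L^*\widetilde v_n+B_1\widetilde x_n+e_{1,n})\big)\\
p_{2,n}=J_{WA_2}\big(\widetilde v_n+W(L(2p_{1,n}-\widetilde x_n)-B_2\widetilde v_n-e_{2,n})\big)\\
(x_{n+1},v_{n+1})=(x_n,v_n)+\lambda_n(p_{1,n}-x_n,p_{2,n}-v_n).
\end{array}
\right.
\end{equation}

\begin{corollary}
Suppose that $\ell=\|\sqrt WL\sqrt V\|<1$ and that $\beta=(1-\ell)\nu>1/2$. Let $(\alpha,\lambda,1)$ be a
stable triple, let $\varepsilon>0$, and let $(\alpha_n,\lambda_n)_{n\in\NN}$ be an adapted sequence in
$[0,\alpha]\times[\varepsilon,\lambda]$. Fix $(x_{-1},v_{-1})=(x_0,v_0)\in\KK\times\GG$ and a noise level
$\sigma$. Then the following are equivalent.
\begin{enumerate}
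\item For every noise $(e_{1,n},e_{2,n})_{n\in\NN}$ of level $\sigma$, the sequence $(x_n,v_n)_{n\in\NN}$
in \eqref{e:pd} converges weakly a.s.\ to a zero of $\boldsymbol M$.
\item Either $\sum_n\sigma_n\vartheta_n<+\infty$ a.s., or $\boldsymbol M$ has a unique zero and
$0\in\inte\ran\boldsymbol M$.
\end{enumerate}
\end{corollary}

\begin{proof}
We use the reformulation of \cite{LP15,RVV}. On $\HH=\KK\oplus\GG$, set
\[
A(x,v)=(A_1x+L^*v)\times(A_2v-Lx),\qquad B(x,v)=(B_1x,B_2v).
\]
Then $A$ is maximally monotone and $A+B=\boldsymbol M$. The self-adjoint operator
$(x,v)\mapsto(V^{-1}x-L^*v,W^{-1}v-Lx)$ is bounded below by $(1-\ell)(V^{-1}\oplus W^{-1})$. Its inverse
$U$ is therefore strongly positive and satisfies $U\leq(1-\ell)^{-1}(V\oplus W)$, which gives
\eqref{e:coco}. With $w_n=(\widetilde x_n,\widetilde v_n)$, $p_n=(p_{1,n},p_{2,n})$, and
$e_n=(e_{1,n},e_{2,n})$, the two resolvent steps in \eqref{e:pd} are equivalent to
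$U^{-1}(w_n-p_n)-Bw_n-e_n\in Ap_n$. Hence, after decreasing $\varepsilon$ if necessary, \eqref{e:pd} is
Algorithm~\ref{a:main} with $\gamma_n\equiv1$, and Theorem~\ref{t:main} applies.
\end{proof}

\end{document}
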